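# DIMENSION-FREE BOUNDS ON THE CHVÁTAL RANK OF MATRICES

Claude

*Autonomous unpublished manuscript*

We study the number of rounds of Chvátal cuts needed to reach the integer hull of $\{x: b'\le Ax\le b,\ l\le x\le u\}$, where all data are integral. Cook, Gerards, Schrijver and Tardos bounded this number by a function of $A$ that is exponential in the number of variables. We show that it is at most a polynomial in the linear rank and the largest subdeterminant of $A$, however many rows and columns $A$ has. We also bound it in terms of the largest entry and the primal tree-depth of $A$, which gives a bound for multistage stochastic programs that is independent of the number of scenarios. For $N$-fold matrices with fixed blocks we prove a dichotomy: the worst-case number of rounds is bounded independently of $N$ if the blocks satisfy a lattice condition, and otherwise it grows at least linearly in $N$.

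*Key words:* Integer Linear Programming, Chvátal Rank, Subdeterminants, Test Sets, Block Structure.

## 1. Introduction

For which matrices $A$ do a few rounds of cutting planes solve every integer program with coefficient matrix $A$? No round is needed if $A$ is totally unimodular (Hoffman and Kruskal [18]). One round suffices for the classes of Edmonds and Johnson [11] and of Gerards and Schrijver [16], whatever the number of variables. For an arbitrary integral matrix with $n$ columns and subdeterminants at most $\Delta$ in absolute value, Cook, Gerards, Schrijver and Tardos [7, Theorem 10] proved that $2^{n^3+1}n^{5n}\Delta^{n+1}$ rounds suffice. Better flatness theorems have since lowered this to $(n\Delta)^{O(n)}$; see Eisenbrand and Rothvoss [13]. Polynomial bounds are known for polytopes in the unit cube [3, 9, 14] and for the stronger split cuts [2].

We show that the exponential dependence on $n$ is never necessary, and that for large classes of matrices no dependence on $n$ is necessary. We begin (Theorem 3) with a bound that is polynomial in $\Delta$ and the dimensions of $A$. From it we obtain (Theorem 4) a bound that is polynomial in $\Delta$ and the linear rank of $A$ alone. We then turn to the two standard block structures, where the linear rank is unbounded. For multistage matrices we give (Theorem 7) a bound independent of the number of scenarios. For $N$-fold matrices we determine (Theorem 11) exactly when there is a bound independent of $N$.

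All polyhedra are rational. We write $\Delta(A)$ for the largest absolute value of a subdeterminant of $A$, and $a_i$ for the $i$th row of $A$. A vector $u$ *conforms to* $v$ if $u_iv_i>0$ whenever $u_i\neq0$. An affine map is *integral* if its coefficients and constant terms are integers.

The integer hull of a polyhedron $P$ is $P_I$. The *closure* $P'$ consists of the points satisfying $cx\le\lfloor\beta\rfloor$ whenever $c$ is integral and $cx\le\beta$ is valid for $P$. Its $t$th iterate is $P^{(t)}$. These sets are polyhedra, and the least $t$ with $P^{(t)}=P_I$ is the *Chvátal rank* of $P$ [4, 22].

As in [7], the *Chvátal rank of an integral matrix* $A$ is the supremum of the Chvátal ranks of $\{x:Ax\le b\}$ over integral $b$. An *$A$-polytope* is a set $\{x: b'\le Ax\le b,\ l\le x\le u\}$ with $b',b,l,u$ integral. The supremum of the Chvátal ranks of all $A$-polytopes is the *strong Chvátal rank* $\rho(A)$. It is the Chvátal rank of the matrix $\hat A$ obtained by stacking $I,-I,A,-A$.

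Two observations are used throughout. First, cuts can be pulled back along an integral affine map $\pi$, so that
$$\pi(P)\subseteq R\quad\text{implies}\quad \pi(P^{(t)})\subseteq R^{(t)}. \tag{1}$$

Second, to bound the Chvátal rank of a matrix it suffices to treat polyhedra that contain integral points. If $P$ contains none, raise the right-hand sides one unit at a time, in cyclic order, until the resulting polyhedron $R$ first contains one. The inequality raised last is tight on $R_I$, so $P\cap R_I=\emptyset$. Thus $R^{(t)}=R_I$ implies $P^{(t)}=\emptyset$.

Standard facts on polyhedra and lattices can be found in Schrijver [23].

## 2. Polynomiality results

Let $A$ be a nonzero integral $m\times n$ matrix. Let $\kappa(A)$ be the least positive integer such that every vector $v$ can be written as
$$v=\lambda_1g^1+\dots+\lambda_ng^n, \tag{2}$$
where $\lambda_j\ge0$, $g^j$ is integral, $Ag^j$ conforms to $Av$, and $\|Ag^j\|_\infty\le\kappa(A)$. Cramer's rule and Carathéodory's theorem, applied as in [7, Theorem 1], give $\kappa(A)\le\Delta(A)$.

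Fix an integral vector $b$ such that $P=\{x:Ax\le b\}$ contains an integral point. Put $s(x)=b-Ax$ and $K=n\kappa(A)$, and let
$$\Omega=\{y\ge0:\ ys(z)\ge1\text{ for all }z\in P\cap\mathbb Z^n\}.$$
This is a polyhedron, because only finitely many of the vectors $s(z)$ are componentwise minimal. For $x\in P$, let $\theta(x)$ be the largest of $0$ and the numbers $1-ys(x)$, $y\in\Omega$. Then $0\le\theta(x)\le1$.

The first lemma shows that $\theta(x)$ is determined by the inequalities that are nearly tight at $x$.

**Lemma 1.** *Let $x\in P\setminus P_I$. Then $\theta(x)>0$, and $\theta(x)=1-ys(x)$ for some $y\in\Omega$ such that*

(i) *$s_i(x)\le K$ whenever $y_i>0$, and*

(ii) *$Dy$ is integral for some positive integer $D\le(nK)^n$.*

**Proof.** As $P$ and $P_I$ have the same recession cone, there is a vector $c$ with $\max_{P_I}c<cx\le\max_Pc<\infty$. An optimal dual solution $y^0$ for the last maximum satisfies $y^0s(v)=\max_Pc-cv$ for all $v$. Dividing it by $\max_Pc-\max_{P_I}c$ gives an element of $\Omega$ which shows that $\theta(x)>0$.

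Let $y$ be a vertex of $\Omega$ minimizing $ys(x)$, and let $J$ be its support. By duality there are integral points $z^k\in P$ with $ys(z^k)=1$, and numbers $t_k>0$ with sum $t=ys(x)<1$, such that
$$\sum_k t_ks(z^k)\le s(x),\quad\text{with equality in the components in }J. \tag{3}$$
Hence $x^*=(x-\sum t_kz^k)/(1-t)$ lies in $P$, and $s_i(x^*)=0$ for $i\in J$.

Consider any integral $z\in P$ with $ys(z)=1$, and write $x^*-z$ in the form (2). For $i\in J$ we have $a_i(x^*-z)=s_i(z)\ge0$, so $a_ig^j\ge0$ for all $j$. If $\lambda_j\ge1$, then $z+g^j$ is an integral point of $P$. In that case $1\le ys(z+g^j)=1-yAg^j$, which forces $a_ig^j=0$ for all $i\in J$. Therefore
$$s_i(z)=\sum_{j:\,\lambda_j<1}\lambda_ja_ig^j\le K\qquad(i\in J).$$
Together with (3), this proves (i).

The vertex $y$ is determined on $J$ by $|J|$ linearly independent equations $y_Js_J(z)=1$. Their coefficients are integers in $[0,K]$. Also $|J|\le n$, since $s_J(z)=A_J(x^*-z)$. Cramer's rule gives (ii). □

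For $x\in P$, put
$$\Phi(x)=\sum_{i=1}^m\max\{0,K-s_i(x)\}^2,\qquad M=mK^2,\qquad \eta=\frac1{288m}.$$
Thus $0\le\Phi\le M$ on $P$. Adding $\Phi$ to a multiple of $\theta$ gives a function with enough curvature for every round of cuts to make a fixed amount of progress, however large the multiple is.

**Lemma 2.** *Let $\mu\ge0$ and $\beta\ge2M$, and let $Q\subseteq P$ be a polyhedron on which $\Phi+\mu\theta\le\beta+\eta$. Then $\Phi+\mu\theta\le\beta$ on $Q'$.*

**Proof.** Suppose that $x\in Q'$ and $\Phi(x)+\mu\theta(x)>\beta$. Then $\mu\theta(x)>M$, so $x\notin P_I$. Take $y$ from Lemma 1, and let $I=\{i:s_i(x)\le K\}$. We identify vectors in $\mathbb R^I$ with vectors in $\mathbb R^m$ that vanish outside $I$. By Lemma 1(i), $y\in\mathbb R^I$. Put $u_i=K-s_i(x)$ for $i\in I$, and $w=2u+\mu y$.

Let $e\in\mathbb R^I$ be nonnegative and let $v\in Q$. The inequality $\max\{0,\xi\}^2\ge2\zeta\xi-\zeta^2$ holds for $\zeta\ge0$. Using it with $\zeta=u_i+e_i$ for $i\in I$, we get
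$$\Phi(v)\ge\Phi(x)+2(u+e)A(v-x)-\|e\|_2^2.$$
Moreover, $\theta(v)\ge\theta(x)+yA(v-x)$. Hence
$$(w+2e)A(v-x)\le\eta+\|e\|_2^2. \tag{4}$$

Now let $L\in[16m,18m]$, and let $p\in[0,1]^I$ be such that $pA$ is integral. The vector $q=\lceil Lw\rceil+p$ equals $L(w+2e)$ with $0\le e_i\le1/L$. By (4), $qA(v-x)\le L\eta+m/L\le1/8$ for all $v\in Q$. Since $qA$ is integral and $x\in Q'$, it follows that $qAx\le\lfloor qAx+1/8\rfloor$. In other words,
$$(\lceil Lw\rceil+p)Ax\in\mathbb Z+[-\tfrac18,0]. \tag{5}$$
Comparing with the case $p=0$, we see that $pAx$ is within $1/8$ of an integer.

Taking unit vectors for $p$, we can write $A_Ix=k+\delta$, with $k$ integral and $|\delta_i|\le1/8$. Taking $0,1$-vectors, and using induction on $|J|$, we find that $|\sum_{i\in J}\delta_i|\le1/8$ for every $J\subseteq I$. So
$$|p\delta|\le\tfrac18\quad\text{for all }p\in[0,1]^I. \tag{6}$$
Consequently $pk$ is within $1/4$ of an integer for every $p\in\mathbb R^I$ with $pA$ integral, as one sees by reducing $p$ modulo 1. These numbers $pk$ form an additive group, so they are all integers. By the solvability criterion for linear diophantine equations [23, Corollary 4.1a], there is an integral $z$ with $A_Iz=k$.

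Write $x-z$ in the form (2). Since $|\delta_i|<1$, we have $A_Ig^j=0$ whenever $\lambda_j\ge1$. So replacing $z$ by $z+\sum\lfloor\lambda_j\rfloor g^j$ preserves $A_Iz=k$ and achieves $\|A(x-z)\|_\infty\le K$. Now $z\in P$. Indeed, for $i\in I$ the integer $s_i(z)=s_i(x)+\delta_i$ exceeds $-1$, and for $i\notin I$ we have $s_i(x)>K$.

It follows that $y\delta=ys(z)-ys(x)\ge\theta(x)$. With (6), this yields
$$w\delta=2u\delta+\mu y\delta>-K/4+M\ge3/4.$$
We can therefore choose $L\in[16m,18m]$ with $Lw\delta\in\mathbb Z+\frac12$. By (6), the number
$$\lceil Lw\rceil Ax=\lceil Lw\rceil k+Lw\delta+(\lceil Lw\rceil-Lw)\delta$$
is within $1/8$ of $\mathbb Z+\frac12$. This contradicts (5). □

**Theorem 3.** *Let $A$ be a nonzero integral $m\times n$ matrix, and let $\kappa=\kappa(A)\le\Delta(A)$. The Chvátal rank of $A$ is at most*
$$576\,m^2n^2\kappa^2\bigl(n\log_2(n^2\kappa)+2\bigr)+1 .$$

**Proof.** Let $P$ be as above and put $\tau=2M/\eta=576m^2K^2$. We claim that
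$$\Phi+2^jM\theta\le2M\quad\text{on }P^{(j\tau)}\qquad(j=0,1,\dots). \tag{7}$$
This holds for $j=0$. If it holds for $j$, then $\Phi+2^{j+1}M\theta\le4M$ on $P^{(j\tau)}$, and $\tau$ applications of Lemma 2 give it for $j+1$.

Take $j=\lfloor n\log_2(nK)\rfloor+2$. Then $\theta\le2^{1-j}<(nK)^{-n}$ on $P^{(j\tau)}$. Suppose that $x\in P^{(j\tau+1)}\setminus P_I$, and take $y$ and $D$ from Lemma 1. The integral affine function $Dys(\cdot)$ is at least $D-2^{1-j}D>D-1$ on $P^{(j\tau)}$. So it is at least $D$ at $x$, contrary to $ys(x)<1$. □

The doubling in this proof is modelled on the scaling arguments for the unit cube in [3, 14]. A sum of squares has been used as a measure of progress in peeling convex layers from a grid [10].

To remove $m$ and $n$ from the bound, we use Graver's test sets [17]. A representation of an integral vector $v$ as a sum of nonzero integral vectors $g$ is *conformal* if each $(g,Ag)$ conforms to $(v,Av)$. A nonzero integral vector is *irreducible* (for $A$) if it is not a conformal sum of two vectors. Every integral vector $v$ is a conformal sum of irreducible ones. If $z$ and $z+v$ satisfy a constraint of an $A$-polytope $P$, then so does $z$ plus any partial sum. Hence, for an integral point $z\in P$,
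$$z\text{ maximizes }cx\text{ over }P_I\iff cg\le0\text{ for all irreducible }g\text{ with }z+g\in P. \tag{8}$$

Let $\gamma(A)$ be the maximum of $\|(g,Ag)\|_\infty$ over irreducible $g$. It does not increase when rows or columns are deleted. For $A\ne0$ we have
$$\kappa(\hat A)\le\gamma(A)\le n\Delta(A). \tag{9}$$
For the first inequality, consider the cone of all $x$ such that $\hat Ax$ conforms to $\hat Av$. The shortest nonzero integral vector on each of its extreme rays is irreducible. The second inequality follows from (2) for $\hat A$, since an irreducible $v$ either equals some $g^j$ or has $\lambda_j<1$ for all nonzero $g^j$.

**Theorem 4.** *Let $A$ be an integral matrix of linear rank $r\ge1$, with any number of rows and columns, and let $\Delta=\Delta(A)$. Then*
$$\rho(A)=O\bigl(r^{20}\Delta^{27}\log(2r\Delta)\bigr),$$
*where the implied constant is absolute.*

**Proof.** Lee, Paat, Stallknecht and Xu [21] showed that an integral matrix with $r$ independent rows, whose $r\times r$ subdeterminants are at most $\Delta$ in absolute value, has at most $\frac12(r^2+r)\Delta^2$ nonzero columns that are distinct up to sign. So $A$ has at most $p=(r^2+r)\Delta^2+1$ distinct columns and, by transposition, at most $p$ distinct rows. Divide the variables into classes with equal columns, and put $G=p\Delta$.

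Let $g$ be irreducible. If $g_j>0>g_k$ for two variables in one class, then $g$ is the difference of the $j$th and $k$th unit vectors; call it an *exchange*. Otherwise the vector of class sums of $g$ is irreducible for the matrix of distinct columns, since a conformal splitting of it would lift to one of $g$. By (9), $g$ then has $l_1$-norm at most $G$ on each class.

Let $P$ be an $A$-polytope with an integral point, and let $c$ be any vector. After an integral translation, $0$ maximizes $cx$ over $P_I$. We must derive $cx\le0$. Variables with $l_j=u_j=0$ may be deleted.

No exchange improves on $0$. So each class has a threshold $\pi$ such that $c_j\le\pi$ if $u_j>0$, and $c_j\ge\pi$ if $l_j<0$. Change $c$ into $\tilde c$ by doing the following in each class.

- The variables with $c_j<\pi$ have $l_j=0<u_j$. Keep the $G$ largest of their coefficients, and raise the remaining ones, if any, to their common maximum.
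- The variables with $c_j>\pi$ have $l_j<0=u_j$. Keep the $G$ smallest of their coefficients, and lower the remaining ones, if any, to their common minimum.

Then $cx\le\tilde cx$ on $P$.

We check by (8) that $0$ also maximizes $\tilde cx$ over $P_I$. Let $g\in P$ be irreducible. If $g$ is an exchange, then $\tilde cg\le0$, because the thresholds remain valid for $\tilde c$. Otherwise $g$ uses at most $G$ units in each class. Each unit on a remaining variable can then be moved to a separate unused kept variable on the same side of the threshold. This gives an integral point $g'\in P$ with $\tilde cg\le cg'\le0$.

The vector $\tilde c$ takes at most $2G+3$ values on each class. Replace each group of variables having the same column and the same coefficient in $\tilde c$ by its sum, adding up the bounds. This integral map sends $P$ onto a polytope $R$ in $n'\le p(2G+3)=O(r^4\Delta^5)$ variables. Every integral point of $R$ is the image of an integral point of $P$. So $\tilde cx\le0$ is the pullback of an inequality valid for $R_I$.

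After repeated rows are merged, $R$ is defined by at most $2n'+2p$ inequalities, whose matrix has subdeterminants at most $\Delta$ in absolute value. By Theorem 3, its Chvátal rank is $O(n'^5\Delta^2\log(2n'\Delta))$. The result follows from (1). □

For example, a $0,1$ knapsack polytope with integral capacity and positive integral weights at most $W$ has Chvátal rank bounded by a polynomial in $W$, whatever the number of items. Theorem 4 is a cutting-plane counterpart of the proximity theorem of Eisenbrand and Weismantel [15], which is likewise independent of the number of columns. Retaining the best few variables of each kind is a familiar device in knapsack algorithms based on that theorem.

In the opposite direction, a long irreducible vector can force a large rank.

**Theorem 5.** *Let $A$ be an integral matrix whose kernel is spanned by a vector $g$ with relatively prime integral components, $g_1>0$ and $g_2\neq0$. If $A^+$ arises from $A$ by repeating the first column, then $\rho(A^+)\ge\lfloor g_1/2\rfloor$.*

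**Proof.** Let $x_0$ be the new variable and put $h=\lfloor g_1/2\rfloor$. The solutions of $A^+x=0$ are given by $(x_0+x_1,x_2,\dots,x_n)=tg$, and $(t,x_1)$ are lattice coordinates on this plane. Bound $x_2$ so that $0\le t\le1$, require $x_0\ge0$ and $x_1\le h$, and choose all other bounds sufficiently loose.

The integral points of this polygon satisfy $x_1\le ht$. The polygon contains the triangle with vertices $(0,0)$, $(1,h)$, $(\frac12,h)$, which is unimodularly equivalent to the triangle with vertices $(0,0)$, $(1,0)$, $(\frac12,\frac h2)$. In this example of Chvátal (see [23, Chapter 23]), the closure contains the triangle with its apex lowered by $\frac12$. So at least $h$ rounds are needed. □

**Remarks.** (1) Theorem 5 gives $\rho\ge\lfloor\Delta/2\rfloor$ for the single row $(1,1,-\Delta)$. A positive power of $\Delta$ is therefore necessary in Theorem 4. We have not tried to optimize the exponents.

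(2) By (7) and the first paragraph of the proof of Lemma 1, the closures converge geometrically. After $j\tau$ rounds, every objective function with a finite maximum over $P$ retains at most the fraction $2^{1-j}$ of its initial integrality gap.

## 3. The Chvátal rank of multistage matrices

A matrix has *primal tree-depth* at most $d$ if its columns can be arranged in a rooted forest with at most $d$ levels so that the support of each row lies on a path from a root to a leaf. The *dual tree-depth* is the primal tree-depth of the transpose. A stochastic program with $h$ stages and $k$ variables at each node of its scenario tree has primal tree-depth at most $hk$.

We use the following known bounds [12, 20], applied to $A$ with slack columns adjoined:

(P) $\gamma(A)$ is bounded by a function of the primal tree-depth and the largest absolute value of an entry of $A$.

(D) The $l_1$-norms of the irreducible vectors are bounded by a function of the dual tree-depth and the largest absolute value of an entry of $A$.

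The *subsystem* of an $A$-polytope on a set of variables consists of those constraints that involve only these variables.

**Lemma 6.** *Let $A$ be integral, and divide its variables into a set $S$ of size $k$ and any number of blocks, so that no row meets two blocks. Suppose that $0$ maximizes $cx$ over the integral points of an $A$-polytope $P$. Then $cx\le0$ is a nonnegative combination of inequalities $c'x\le0$, each valid for the integral solutions of a subsystem on $S$ and at most $(2\gamma(A)+1)^k+1$ blocks.*

**Proof.** Write $x=(x_0,x_1,\dots,x_N)$, where $x_0$ belongs to $S$, and split $c$ in the same way. Consider the integral vectors $v$ with $\|v\|_\infty\le\gamma(A)$ that satisfy the subsystem on $S$. If some block has no integral solution when $x_0=v$, mark one such block. Otherwise call $v$ *good*, and let $f_i(v)$ be the maximum of $c_ix_i$ over the integral solutions of block $i$ with $x_0=v$.

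Since $0$ is optimal, the all-ones vector lies in the cone
$$\Bigl\{\lambda\ge0:\ \lambda_0c_0v+\sum_{i=1}^N\lambda_if_i(v)\le0\text{ for all good }v\Bigr\}.$$
So $c$ is a nonnegative combination of vectors $c'=(\lambda_0c_0,\dots,\lambda_Nc_N)$ with $\lambda$ on an extreme ray. The number of nonzero components of such a $\lambda$ is at most one more than the number of good vectors.

Take the subsystem on $S$, the marked blocks, and the blocks with $\lambda_i>0$. It has at most the stated number of blocks. If $x$ is an integral solution of it with $\|x\|_\infty\le\gamma(A)$, then $x_0$ is good, and so $c'x\le0$. By (8), the same inequality holds for all its integral solutions. □

**Theorem 7.** *For all $d$ and $\alpha$ there are numbers $k$ and $t$ such that the following holds for each integral matrix $A$ with primal tree-depth at most $d$ and entries at most $\alpha$ in absolute value.*

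(i) *Every nonempty integer hull of an $A$-polytope is defined by the inequalities valid for the integer hulls of its subsystems on at most $k$ variables.*

(ii) $\rho(A)\le t$.

**Proof.** Let $\gamma$ be the bound on $\gamma(A)$ given by (P). Put $k_0=0$ and $k_{j+1}=k_j+(2\gamma+1)^{k_j}+1$.

After an integral translation, any given supporting inequality of the integer hull has the form $cx\le0$, with $0$ feasible. Apply Lemma 6 with $S=\emptyset$, taking the trees of the forest as blocks. In each resulting subsystem, move the roots of its blocks into $S$, take the subtrees below them as the new blocks, and apply the lemma again. After $j$ steps $|S|\le k_j$, and after $d$ steps no blocks remain. This proves (i) with $k=k_d$.

By Theorem 4, subsystems on at most $k$ variables have Chvátal rank bounded in terms of $k$ and $\alpha$. So (ii) follows from (i) and (1). □

**Remarks.** (1) For a two-stage matrix with at most $k$ variables in the first stage and in each scenario, one application of Lemma 6 suffices. The entries of $A$ are at most $\gamma(A)$ in absolute value, so the resulting subsystems have $(2\gamma(A))^{O(k)}$ variables and distinct rows. Theorem 3 and (9) give $\rho(A)\le(2\gamma(A))^{O(k)}$.

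(2) Although it is bounded independently of the number of scenarios, the rank can be doubly exponential in $k\ge2$, even for entries at most 2 in absolute value. Following the construction of Klein [19], take one scenario for each $q=1,\dots,2^k-1$. Give it variables $y_0,\dots,y_{k-1}$ and equations $y_{j+1}=2y_j$ and $x_1=\sum q_jy_j$, where the $q_j$ are the binary digits of $q$. Then $g_1=\operatorname{lcm}(1,\dots,2^k-1)\ge2^{2^k-2}$ in Theorem 5. Repeating the column of $x_1$ gives $\rho\ge2^{2^k-3}$.

## 4. The Chvátal rank of $N$-fold matrices

Fix integral matrices $T$ and $B$ with $n$ columns each, and let $T$ have $r$ rows. The *$N$-fold matrix* is
$$A_N=\begin{pmatrix}T&\cdots&T\\ B&&\\ &\ddots&\\ &&B\end{pmatrix}.$$
An $A_N$-polytope has the form
$$P=\Bigl\{(x_1,\dots,x_N):\ x_i\in P_i,\ d'\le\sum Tx_i\le d\Bigr\}, \tag{10}$$
where the $P_i$ are $B$-polytopes. In this section, *bounded* means bounded in terms of $T$ and $B$ only. By (D), the irreducible vectors of all the matrices $A_N$ have $l_1$-norm at most some bounded integer $H$.

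We first prove a version of [7, Theorem 7] that does not depend on $N$.

**Theorem 8.** *Every nonempty integer hull of an $A_N$-polytope is defined by inequalities whose left-hand sides have bounded integral coefficients.*

**Proof.** Let $c=(c_1,\dots,c_N)$ be integral, and translate $P$ so that $0$ maximizes $cx$ over its integral points. It suffices to write $c$ as a sum of integral vectors with bounded entries, each maximized over $P_I$ at $0$.

Let $X_i$ be the set of integral points of $P_i$ with $l_1$-norm at most $H$. For each integral $h$ with $\|h\|_1\le H$, consider the blocks $i$ with $h\in X_i$. Mark $H$ of them with the largest values $c_ih$, or all of them if there are fewer. If $h\in X_i$ for some block that is never marked, let $\pi_h$ be the largest value of $c_ih$ over such blocks.

Consider the following homogeneous system in variables $(\tilde c,\tilde\pi)$.

(a) $\tilde c_ih\le\tilde\pi_h$ for each unmarked block $i$ and each $h\in X_i$.

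(b) $\sum_{i\in J}\tilde c_ig_i+\tilde\pi_{h_1}+\dots+\tilde\pi_{h_q}\le0$ whenever $J$ is a set of marked blocks, $g_i\in X_i$, $|J|+q\le H$, and $d'\le T(\sum_{i\in J}g_i+h_1+\dots+h_q)\le d$.

The pair $(c,\pi)$ satisfies (a) by definition. To verify (b), place $h_1,\dots,h_q$ in distinct blocks outside $J$, each in one of the $H$ blocks marked for it. Together with the $g_i$, this gives an integral point of $P$ whose value under $c$ is at least the left-hand side of (b).

Conversely, any solution of (a) and (b) has $\tilde cg\le0$ for all irreducible $g\in P$. By (8), $\tilde c$ is maximized over $P_I$ at $0$.

The matrix of this system has bounded entries. Its primal tree-depth is bounded as well, since deleting the boundedly many variables $\tilde\pi_h$ and $\tilde c_i$ with $i$ marked leaves independent groups of $n$ variables. Write $(c,\pi)$ as a conformal sum of irreducible vectors for this matrix. The summands solve the system, and by (P) their entries are bounded. □

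Bounded coefficients do not by themselves give bounded rank. A *block face* is a nonempty face of the integer hull of a $B$-polytope, possibly the whole hull. For a block face $F$, let $\Lambda(F)$ be the lattice generated by the differences of its integral points, and let $V(F)$ be its linear span. The deciding condition is
$$T\Lambda(F)=T\bigl(V(F)\cap\mathbb Z^n\bigr)\quad\text{for every block face }F. \tag{11}$$

We need three facts about block faces.

(F1) The lattice $\Lambda(F)$ is generated by the set $E(F)$ of those differences of integral points of $F$ that are irreducible for $B$. Indeed, write a difference $z'-z$ as a conformal sum of irreducible vectors. An objective function defining $F$ is nonpositive on every summand and zero on the sum. So $z$ plus any summand lies in $F$. In particular, each edge of a block face is parallel to one of the finitely many irreducible vectors for $B$.

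(F2) There is a bounded $C_0$ with the following property. Let $g\in E(F)\cup\{0\}$. Then each point of $F$ is within $l_\infty$-distance $C_0$ of an integral point of $F\cap(F-g)$. To see this, note that by [7, Theorem 7] there is one integral matrix $M$ such that every block face has the form $\{x:Mx\le f\}$. The set $F\cap(F-g)$ has the same form, with $f$ changed by a bounded amount, and it contains an integral point. Now apply [7, Theorems 5(i) and 1(i)] with objective function zero.

(F3) Intersect a product of integral polytopes with constraints $d'\le\sum Tx_i\le d$. At each vertex of the intersection, all but at most $r$ of the $x_i$ are integral, because the vertex lies in a face of the product of dimension at most $r$.

We say that a polyhedron $R$ *vanishes in $t$ rounds* if $R^{(t)}=\emptyset$. Cook, Coullard and Turán [6] showed that a polyhedron without integral points vanishes in a number of rounds depending only on the number of variables. We also use Schrijver's lemma [22] that $R^{(t)}\cap F\subseteq F^{(t)}$ for each face $F$ of $R$.

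**Lemma 9.** *Let $\varphi_1,\dots,\varphi_N$ be integral affine functions that are nonnegative on a polyhedron $R$. Suppose that the slice $\{x\in R:\varphi_i(x)=v_i\text{ for all }i\}$ vanishes in $t$ rounds whenever $v\ge0$ is integral and $\sum v_i<j$. Then $\sum\varphi_i\ge j$ on $R^{(t')}$, where $t'$ depends only on $t$ and $j$.*

**Proof.** First consider a single function $\varphi$. Suppose that $\varphi\ge a$ on $R^{(s)}$, for an integer $a$ with $0\le a<j$. The face of $R^{(s)}$ on which $\varphi=a$ vanishes in $t$ rounds. By Schrijver's lemma, $\varphi>a$ on the polyhedron $R^{(s+t)}$, and so $\varphi\ge a+1$ one round later. Thus $t'=j(t+1)$ suffices for a single function.

For the general case we use induction on $j$. Put $\sigma=\sum\varphi_i$. By the first paragraph, it is enough to show that each $R_a=R\cap\{\sigma=a\}$, $0\le a<j$, vanishes in a number of rounds depending only on $t$ and $j$. For $a=0$ this is part of the hypothesis.

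Let $1\le v\le a$. Apply the induction hypothesis to $R\cap\{\varphi_i=v\}$, the other functions, and $j-v$. It shows that $R_a\cap\{\varphi_i=v\}$ vanishes in such a number of rounds. The first paragraph, applied to $a-\varphi_i$ on $R_a$, now yields $\varphi_i\le0$. This holds for all $i$ after the same number of rounds, and contradicts $\sigma=a$. □

**Lemma 10.** *Assume* (11). *Let $F_1,\dots,F_N$ be block faces, let $Q_0$ be any polyhedron in at most $k$ variables, and let $T_0$ be any integral matrix. If*
$$R=\Bigl\{(x_0,\dots,x_N):\ x_0\in Q_0,\ x_i\in F_i,\ T_0x_0+\sum_{i\ge1}Tx_i=0\Bigr\}$$
*has no integral point, then it vanishes in a number of rounds depending only on $T$, $B$ and $k$.*

**Proof.** We use induction on the dimension of $Y=\sum TF_i$, which is at most $r$, for all $k$ simultaneously.

Let $C_1$ bound the change in $\sum Tx_i$ when $r$ of the $x_i$ each move by at most $C_0$. Choose a bounded positive integer $h$ with the following property. For every set $E=-E$ of irreducible vectors for $B$, each vector of norm at most $C_1$ in the lattice generated by $TE$ equals $\sum_{g\in E}n_gTg$ with integers $0\le n_g\le h$. This is possible because only finitely many sets and vectors are involved.

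Call $E(F_i)$ the *type* of block $i$, and let $\nu$ be the number of irreducible vectors for $B$. Absorb into $x_0$ all blocks whose type occurs fewer than $\nu h$ times. This raises $k$ by a bounded amount and does not raise $\dim Y$. So we may assume that every type present occurs at least $\nu h$ times.

Put $E=\bigcup E(F_i)$. Let $\Lambda=\sum T\Lambda(F_i)$, which is generated by $TE$, and let $W$ be its span. All sums $\sum Tz_i$ with $z_i\in F_i$ integral lie in one coset $y^0+\Lambda$.

*Claim. There is a bounded $C$ such that $y\in y^0+\Lambda$ is such a sum whenever $y+w\in Y$ for all $w\in W$ with $\|w\|_\infty\le C$.*

For each $g\in E$, reserve $h$ blocks with $g\in E(F_i)$, using different blocks for different $g$. Put $F_i^*=(F_i\cap(F_i-g))_I$ if block $i$ is reserved for $g$, and $F_i^*=F_i$ otherwise. Let $Y^*=\sum TF_i^*$.

Only boundedly many blocks are reserved. So (F2) gives $Y\subseteq Y^*+W_C$, where $W_C$ is a ball in $W$ of bounded radius $C$. If $y+W_C\subseteq Y$, then comparing support functions shows that $y\in Y^*$.

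By (F3) and (F2), there are then integral points $z_i\in F_i^*$ such that $y-\sum Tz_i$ has norm at most $C_1$. This vector lies in $\Lambda$, so it equals $\sum n_gTg$ with $0\le n_g\le h$. Adding $g$ to $z_i$ in $n_g$ of the blocks reserved for $g$ proves the claim.

By (F1), the edges of $Y$ have directions from a fixed finite set. Hence each facet of $Y$, taken relative to its affine hull, is the set of maximizers of a bounded integral vector $\lambda$. For such a $\lambda$, put
$$\varphi_i(x)=\max_{F_i}\lambda T-\lambda Tx_i\qquad(i\ge1).$$
Then $\sum\varphi_i(x)$ is the slack of $\sum Tx_i$ in the facet inequality. Choose a bounded integer $j$ with $j\ge C\|\lambda\|_1$ for all facets.

In a slice $\{\varphi_i=v_i\text{ for all }i\}$ with $\sum v_i<j$, absorb into $x_0$ the fewer than $j$ blocks with $v_i>0$. The other blocks range over block faces on which $\lambda T$ is constant, so the dimension of $Y$ drops. By induction and Lemma 9, we obtain $\sum\varphi_i\ge j$ after a number $t$ of rounds depending only on $T$, $B$ and $k$. This holds for all facets at once. If $\dim Y=0$, there are no facets and we take $t=0$.

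Let $Y^\circ$ be the set of points of $Y$ with slack at least $j$ in every facet inequality. The map $x\mapsto(x_0,\sum Tx_i)$ sends $R^{(t)}$ into
$$\bar R=\{(x_0,y):\ x_0\in Q_0,\ y\in Y^\circ,\ T_0x_0+y=0\}.$$
By the claim, $\bar R$ has no point with $x_0$ integral and $y\in y^0+\Lambda$. In coordinates for this affine lattice, it is a polyhedron without integral points in at most $k+r$ variables.

By (11), if $x_0$ is integral and each $x_i$ is an integral point of the *affine hull* of $F_i$, then the image of $x$ lies in this affine lattice. Each $V(F_i)\cap\mathbb Z^n$ is a direct summand of $\mathbb Z^n$. So, in the chosen coordinates, the map agrees on $R$ with an integral affine map. The theorem of Cook, Coullard and Turán, together with (1), finishes the proof. □

We can now prove the dichotomy.

**Theorem 11.** *Let $T$ and $B$ be fixed integral matrices.*

(i) *If* (11) *holds, then $\rho(A_N)$ is bounded independently of $N$.*

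(ii) *If* (11) *fails, then there is an $\varepsilon>0$ such that $\rho(A_N)\ge\varepsilon N$ for all sufficiently large $N$.*

**Proof.** To prove (i), let $P$ be as in (10), with an integral point. Let $R$ arise from $P$ by replacing each $P_i$ by $Q_i=(P_i)_I$. Then $R_I=P_I$, and $P^{(\rho(B))}\subseteq R$ by (1). By Theorem 8, it suffices to derive $cx\le\max_{P_I}c$ from $R$ in boundedly many rounds, for each integral $c$ with bounded entries.

We first show that the gap $\max_Rc-\max_{P_I}c$ is bounded; compare the proximity theorem for this relaxation in [8]. By (F3) and (F2), an optimal vertex of $R$ is within bounded $l_1$-distance of an integral point $\hat x\in\prod P_i$. This point violates the $r$ linking constraints by at most a bounded integer $C$.

Take any integral $z\in P$, and write $z-\hat x$ as a conformal sum of irreducible vectors for $A_N$. For each violated row, select $C$ summands on which that row is nonzero, or all such summands if there are fewer. Adding the selected summands to $\hat x$ gives an integral point of $P$ within $l_1$-distance $rCH$ of $\hat x$. So the gap is bounded.

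Introduce the variable $x_0=\sum Tx_i$, ranging over $Q_0=\{x_0:d'\le x_0\le d\}$. By duality,
$$\max_Rc=\min_\lambda\Bigl(\max_{Q_0}\lambda+\sum_{i\ge1}\max_{Q_i}(c_i-\lambda T)\Bigr).$$
By (F1), the function being minimized is affine on each cell cut out by the coordinate hyperplanes and the hyperplanes $(c_i-\lambda T)g=0$, with $g$ irreducible for $B$. These hyperplanes have bounded integral coefficients, and the cells are pointed. So there is a minimizer $\lambda$ such that $q\lambda$ is integral for a bounded positive integer $q$. Put
$$\varphi_0=q\bigl(\max_{Q_0}\lambda-\lambda x_0\bigr),\qquad \varphi_i=q\bigl(\max_{Q_i}(c_i-\lambda T)-(c_i-\lambda T)x_i\bigr).$$
These are integral affine functions, nonnegative on $R$, and their sum is $q(\max_Rc-cx)$.

Let $j$ be $q$ times the gap, which is a bounded integer. A slice $\{\varphi_i=v_i\text{ for all }i\}$ with $\sum v_i<j$ has no integral point. After the fewer than $j$ blocks with $v_i>0$ are absorbed into $x_0$, it has the form treated in Lemma 10. Lemma 9 now gives $\sum\varphi_i\ge j$ after boundedly many rounds. This is the required inequality.

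To prove (ii), let $F$ violate (11), where $F$ is a face of the integer hull of a $B$-polytope $P_0$. We may assume that $0\in F$. Put $V=V(F)$, and fix a point $p$ in the relative interior of $F$. Choose
$$d\in T(V\cap\mathbb Z^n)\setminus T\Lambda(F)$$
within a distance of $NTp$ that does not depend on $N$. Let
$$P=\Bigl\{x\in P_0^N:\sum Tx_i=d\Bigr\},\qquad R=\Bigl\{x\in F^N:\sum Tx_i=d\Bigr\}.$$
Since $d\notin T\Lambda(F)$, the polytope $R$ has no integral point. The set $P_I\cap F^N$ is a face of $P_I$ contained in $R$, so it is empty. Hence $R^{(t)}\ne\emptyset$ implies $P^{(t)}\neq P_I$.

Let $U:TV\to V$ be a linear right inverse of $T$. Start from the point whose blocks all equal $p+U(d/N-Tp)$, and call all blocks *free*. Suppose that there are $k$ free blocks, with common value $q$. A *step* fixes one of them at a vertex $v$ of $F$, and subtracts $UT(v-q)/(k-1)$ from each of the others. This preserves the equation $\sum Tx_i=d$.

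Let $S_j$ be the set of points reachable in at most $j$ steps. While $k\ge N/2$, a step moves the free blocks by $O(1/N)$. So there are $\varepsilon_0,\beta>0$ such that, for large $N$ and $j\le\varepsilon_0N$, the free blocks stay in $F$ at distance at least $\beta$ from its relative boundary. In particular, $S_j\subseteq R$.

Let $c=(c_1,\dots,c_N)$ be any integral vector. A step that fixes block $i$ at $v$ changes $cx$ by $\ell_i(v-q)$, where $\ell_i=c_i-\bar c_iUT$ and $\bar c_i$ is the mean of the $c_j$ over the other free blocks. There are three cases.

- Some free $c_i$ is nonzero on $V\cap\ker T$. It agrees there with $\ell_i$. As $c_i$ is integral, the norm of $\ell_i$ on $V$ is at least a positive constant.
- Every free $c_i$ vanishes on $V\cap\ker T$, but two of them differ on $V$. Then $c_iUT=c_i$ on $V$ for all free $i$, so $\ell_i-\ell_j=\frac{k}{k-1}(c_i-c_j)$ on $V$. Again some $\ell_i$ has norm at least a positive constant.
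- The free $c_i$ all agree on $V$ and vanish on $V\cap\ker T$. The fixed blocks are integral and $d\in T(V\cap\mathbb Z^n)$, so $kTq=Tz$ for some $z\in V\cap\mathbb Z^n$. The free blocks then contribute $c_iz$ to $cx$, and $cx$ is an integer.

In the first two cases, some step raises $cx$ by at least a constant $\delta>0$ that is independent of $c$ and $N$. Put $h=\lceil1/\delta\rceil$. If $j+h\le\varepsilon_0N$, it follows that for each $x\in S_j$ there is an $x'\in S_{j+h}$ with $cx'\ge\lceil cx\rceil$.

As $c$ was arbitrary, $S_{j+h}\subseteq R^{(t)}$ implies $S_j\subseteq R^{(t+1)}$. Hence $R^{(t)}\neq\emptyset$ for $t=\lfloor\varepsilon_0N/h\rfloor$. □

The proof of (ii) follows the method of Chvátal, Cook and Hartmann [5], in which a point survives a round because suitable neighbouring points survived the previous one.

**Corollary 12.** *If $B$ is totally unimodular, or is integral with at most two columns, then for every integral $T$ the ranks $\rho(A_N)$ are bounded independently of $N$.*

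**Proof.** In both cases $\Lambda(F)=V(F)\cap\mathbb Z^n$ for every block face $F$. If $B$ is totally unimodular, each integral point of $kF$ is a sum of $k$ integral points of $F$, by Baum and Trotter [1]. For large $k$, the differences of the integral points of $kF$ generate $V(F)\cap\mathbb Z^n$. If $n\le2$, then $F$ is a point, a lattice segment, or a lattice polygon, and every lattice polygon contains a unimodular triangle. □

**Remarks.** (1) Corollary 12 covers the three-dimensional transportation polytopes of format $p\times q\times N$, with integral line sums and capacities. Their Chvátal rank is bounded in terms of $p$ and $q$ alone.

(2) Condition (11) can fail with three columns and entries $\pm1$. The inequalities $x_1+x_2+x_3\le2$ and $x_i\le x_j+x_k$, for $\{i,j,k\}=\{1,2,3\}$, define a tetrahedron whose integral points are $(0,0,0)$, $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. With $T=(1,1,1)$, the two sides of (11) are $2\mathbb Z$ and $\mathbb Z$. So Theorem 7(ii) has no analogue for dual tree-depth. The example also shows that bounded $l_1$-norms of test vectors and bounded facet coefficients do not together imply bounded Chvátal rank.

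(3) When (11) fails, the growth is still polynomial. Theorem 3, (9) and (D) give $\rho(A_N)=O(N^5\log N)$ for fixed $T$ and $B$.

## References

[1] S. Baum and L.E. Trotter, "Integer rounding and polyhedral decomposition for totally unimodular systems", in: *Optimization and operations research* (Springer, Berlin, 1978) pp. 15–23.

[2] A. Bhardwaj and V. Narayanan, "A polynomial bound on split rank", arXiv:2611.16231 (2026).

[3] A. Bockmayr, F. Eisenbrand, M. Hartmann and A.S. Schulz, "On the Chvátal rank of polytopes in the 0/1 cube", *Discrete Applied Mathematics* 98 (1999) 21–27.

[4] V. Chvátal, "Edmonds polytopes and a hierarchy of combinatorial problems", *Discrete Mathematics* 4 (1973) 305–337.

[5] V. Chvátal, W. Cook and M. Hartmann, "On cutting-plane proofs in combinatorial optimization", *Linear Algebra and its Applications* 114/115 (1989) 455–499.

[6] W. Cook, C.R. Coullard and Gy. Turán, "On the complexity of cutting-plane proofs", *Discrete Applied Mathematics* 18 (1987) 25–38.

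[7] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming", *Mathematical Programming* 34 (1986) 251–264.

[8] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder and R. Weismantel, "Block-structured integer and linear programming in strongly polynomial and near linear time", in: *Proceedings of SODA 2021*.

[9] A. Del Pia, "A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube", arXiv:2609.32210 (2026).

[10] T. Dillon and N. Varadarajan, "Explicit bounds for the layer number of the grid", preprint (2023).

[11] J. Edmonds and E.L. Johnson, "Matching: a well-solved class of integer linear programs", in: *Combinatorial structures and their applications* (Gordon and Breach, New York, 1970) pp. 89–92.

[12] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin and S. Onn, "An algorithmic theory of integer programming", arXiv:1904.01361 (2019).

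[13] F. Eisenbrand and T. Rothvoss, "A parameterized linear formulation of the integer hull", arXiv:2501.02347 (2025).

[14] F. Eisenbrand and A.S. Schulz, "Bounds on the Chvátal rank of polytopes in the 0/1-cube", *Combinatorica* 23 (2003) 245–261.

[15] F. Eisenbrand and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma", *ACM Transactions on Algorithms* 16 (2020), Article 5.

[16] A.M.H. Gerards and A. Schrijver, "Matrices with the Edmonds–Johnson property", *Combinatorica* 6 (1986) 365–379.

[17] J.E. Graver, "On the foundations of linear and integer linear programming I", *Mathematical Programming* 9 (1975) 207–226.

[18] A.J. Hoffman and J.B. Kruskal, "Integral boundary points of convex polyhedra", in: *Linear inequalities and related systems* (Princeton University Press, Princeton, 1956).

[19] K.-M. Klein, "About the complexity of two-stage stochastic IPs", *Mathematical Programming* 192 (2022) 319–337.

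[20] M. Koutecký, A. Levin and S. Onn, "A parameterized strongly polynomial algorithm for block structured integer programs", in: *Proceedings of ICALP 2018*.

[21] J. Lee, J. Paat, I. Stallknecht and L. Xu, "Polynomial upper bounds on the number of differing columns of Δ-modular integer programs", *Mathematics of Operations Research* 48 (2023) 2267–2286.

[22] A. Schrijver, "On cutting planes", *Annals of Discrete Mathematics* 9 (1980) 291–296.

[23] A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).
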